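# Greedy V- and Σ-Optimality on Gaussian Random Fields: A Proof by Sorting

Claude

*Autonomous unpublished manuscript*

## Abstract

Active learning on a Gaussian random field (GRF) often selects nodes greedily to reduce the trace of the predictive covariance (V-optimality) or the sum of its entries (Σ-optimality). Ma proved that both rules attain a $(1-1/e)$ fraction of the best possible risk reduction. Existing proofs first establish submodularity and then apply the general analysis of greedy selection.

We give a direct proof. Each risk is built from maxima of quadratics over vectors that vanish on the labeled nodes. We place the maximizers for $k$ candidate queries side by side and sort the absolute values in every row. The rearrangement inequality then shows that a greedy query closes at least a $1/k$ fraction of the gap to any set of $k$ nodes. The proof needs no sign information about matrix inverses, no series or limits, and no submodularity. The same step also recovers submodularity, the guarantee with nonuniform costs, and the suppressor-free condition.

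## 1 Introduction

When neighboring nodes of a network tend to share labels, a few well-placed queries can predict the rest. A GRF models this tendency by taking a graph Laplacian as its precision matrix. Its predictive covariance depends on which nodes were queried and not on the answers, so choosing queries is a deterministic subset selection problem. In practice the subset is grown one node at a time.

### 1.1 Problem Being Solved

We look for the simplest proof that this greedy selection is near-optimal. The target is Theorem 1 of Ma's report (Ma, n.d.; see also Ma, Garnett & Schneider, 2013), for both criteria, with the same constant and no added hypotheses.

### 1.2 Main Contributions and Related Work

Our contribution is a derivation of the greedy recurrence from one sorting of $k$ vectors (Lemma 2). To our knowledge this derivation is new. The theorem is not, and the tools are classical.

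#### 1.2.1 Proofs Through the Inverse Matrix

Ma shows by a Neumann series that the covariance is entrywise nonnegative. Block inversion then shows that it decreases entrywise as labels are added, and a second block inversion compares marginal gains.

For V-optimality, Friedland & Gaubert (2013) expand the inverse into a sum over walks, and Mahalanabis & Štefankovič (2012) treat Gaussian free fields. Kelner et al. (2019) give a short linear-algebraic proof for the variance of a single node. Entrywise supermodularity of the covariance, which covers both criteria, appears in Atamtürk & Gómez (2018) and Li et al. (2018). Recently, Jain et al. (2026) derived the trace case from a Neumann series, two differentiations, and a limit of vanishing observation noise.

Each of these routes ends at submodularity, from which the analysis of Nemhauser et al. (1978) gives the constant. We regard the walk expansion as the simplest of them and compare with it in Section 4.2.

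#### 1.2.2 Rearranging Test Vectors

Sorting two vectors means taking their coordinatewise minimum and maximum. This is the standard proof that Dirichlet capacities are strongly subadditive, and the same theory uses absolute values to lower the energy (Fukushima et al., 2011). The step also underlies the lattice theory of Topkis (1978). Bunton & Tabuada (2021) and Han et al. (2022) use lattice submodularity to reduce sparse quadratic optimization to submodular minimization. Their work is the closest to ours in method, and the case $k=2$ of Lemma 2 is an instance of this known idea.

For general $k$ we use the rearrangement inequality (Hardy et al., 1952). The geometric recurrence that ends our proof is that of Nemhauser et al. (1978). Das & Kempe (2011) also exploit the fact that it needs only a bound on a sum of single-node gains.

## 2 Approach: Model & Risk Functions

Let the nodes be $1,\dots,N$, and let $L=(l_{ij})$ be the precision matrix of the Gaussian vector $y$. We assume only that

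$$L \text{ is symmetric positive definite, and } l_{ij}\le 0 \text{ for } i\ne j. \tag{2.1}$$

Both conditions are among Ma's hypotheses (Proposition 6 of the report), and they hold for every regularized graph Laplacian.

For the unregularized Laplacian of a connected graph, the risk is finite only after a first node is labeled. As in the report (footnote 11), the guarantee applies from then on, and $L$ denotes the Laplacian with that row and column deleted. This matrix satisfies (2.1), because a vector of zero Laplacian energy is constant, and so is zero if it vanishes at the labeled node.

Given labels on a set $\ell$ with complement $u$, the predictive covariance is $L_u^{-1}$, the inverse of the principal submatrix on $u$.

### 2.1 The Two Objectives: V-Optimality and Σ-Optimality

The two risks are

$$R_V(\ell)=\operatorname{tr}(L_u^{-1}),\qquad R_\Sigma(\ell)=\mathbf 1^TL_u^{-1}\mathbf 1,$$

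with value $0$ when $u$ is empty. Below, $R$ is either of them, and $R_\Delta(\ell)=R(\emptyset)-R(\ell)$ is the risk reduction.

### 2.2 The Objectives as Maxima

For an entrywise nonnegative $f\in\mathbb R^N$, put

$$R_f(\ell)=f_u^TL_u^{-1}f_u,\qquad Q(x)=2f^Tx-x^TLx.$$

Then $R_\Sigma=R_{\mathbf 1}$ and $R_V=\sum_{i=1}^N R_{e_i}$, where the $e_i$ are the coordinate vectors. If $x$ vanishes on $\ell$, completing the square gives $Q(x)=R_f(\ell)-z^TL_uz$ with $z=x_u-L_u^{-1}f_u$. Hence

$$R_f(\ell)=\max\{Q(x):\ x\in\mathbb R^N,\ x=0\text{ on }\ell\}. \tag{2.2}$$

In particular, adding labels never increases a risk, since it only adds constraints.

## 3 Methods

We state the algorithm and its guarantee, and deduce the guarantee from one lemma. The lemma and the corollaries are proved in the appendix.

### 3.1 The Greedy Algorithm

**Algorithm 1.** Given a budget $m\le N$, start from $\ell^{(0)}=\emptyset$. For $j=0,\dots,m-1$, choose an unlabeled node $v$ minimizing $R(\ell^{(j)}\cup\{v\})$, with ties broken arbitrarily, and set $\ell^{(j+1)}=\ell^{(j)}\cup\{v\}$. Return $\ell_g=\ell^{(m)}$.

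### 3.2 Theoretical Guarantee for Greedy Selection

**Theorem 1** (Ma's near-optimality guarantee). *Assume (2.1), and let $R=R_V$ or $R=R_\Sigma$. For every node set $\ell_*$ with $|\ell_*|\le|\ell_g|$,*

$$R_\Delta(\ell_g)\ge(1-1/e)\,R_\Delta(\ell_*). \tag{3.1}$$

One inequality is enough to prove it.

**Lemma 2** (Sorting). *Let $A_1,\dots,A_k$ be node sets, with $k\ge1$. If each of them contains $S$ and their union contains $T$, then*

$$\sum_{t=1}^k R(A_t)\le R(T)+(k-1)R(S). \tag{3.2}$$

*Proof of Theorem 1.* Let $k=|\ell_*|\le m$. Since $R_\Delta\ge0$, we may assume $k\ge1$. The greedy query is at least as good as any single node, labeled or not. So Lemma 2, applied to the $k$ sets $\ell^{(j)}\cup\{t\}$ with $t\in\ell_*$, gives

$$kR(\ell^{(j+1)})\le\sum_{t\in\ell_*}R(\ell^{(j)}\cup\{t\})\le R(\ell_*)+(k-1)R(\ell^{(j)}). \tag{3.3}$$

Thus the gaps $d_j=R(\ell^{(j)})-R(\ell_*)$ satisfy $d_{j+1}\le(1-1/k)d_j$. As $d_0=R_\Delta(\ell_*)\ge 0$,

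$$R_\Delta(\ell_*)-R_\Delta(\ell_g)=d_m\le(1-1/k)^m d_0\le R_\Delta(\ell_*)/e. \qquad\square$$

### 3.3 Corollaries on the GRF Model Class

Sorting also gives the report's companion results, which are its Lemma 2, footnote 2 and Theorem 3. None of them is needed for Theorem 1.

**Corollary 3** (Submodularity). *For $\ell_1\subseteq\ell_2$ and any node $v$,*

$$R_\Delta(\ell_1\cup\{v\})-R_\Delta(\ell_1)\ge R_\Delta(\ell_2\cup\{v\})-R_\Delta(\ell_2).$$

**Corollary 4** (Nonuniform costs). *Give each node a cost $c_v>0$, and write $c(\ell)=\sum_{v\in\ell}c_v$. If each query maximizes risk reduction per unit cost, then (3.1) holds whenever $c(\ell_*)\le c(\ell_g)$.*

**Corollary 5** (Suppressor-free condition). *For $S\subseteq S'$ and distinct nodes $i,j\notin S'$,*

$$|\operatorname{corr}(y_i,y_j\mid y_{S'})|\le|\operatorname{corr}(y_i,y_j\mid y_S)|.$$

## 4 Analysis

### 4.1 Insights From a Three-Node Graph

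Take the Σ-risk with $S=\emptyset$, $A_1=\{1\}$, $A_2=\{2\}$ and $T=\{1,2\}$. For the matrix $L$ below, the maximizers in (2.2) for $A_1$ and $A_2$ are the columns of $X$:

$$L=\begin{pmatrix}2&-1&0\\-1&2&-1\\0&-1&2\end{pmatrix},\qquad X=\begin{pmatrix}0&\frac12\\1&0\\1&\frac12\end{pmatrix}\ \xrightarrow{\ \text{sort rows}\ }\ \begin{pmatrix}0&\frac12\\0&1\\\frac12&1\end{pmatrix}.$$

Sorting raises the total of $Q$ over the columns from $2+1$ to $\frac12+\frac72$. It also gathers the zeros of the two separate queries into the first column, which becomes feasible for the joint query $T$. The new total is therefore at most $R_\Sigma(T)+R_\Sigma(\emptyset)=\frac12+5$.

### 4.2 Comparing With the Walk Expansion

The argument of Friedland & Gaubert extends to Σ-optimality if open walks are counted along with closed ones. A complete proof of Theorem 1 along those lines has five steps:

1. Write $L=s(I-P)$ with $P$ nonnegative, and check that $P$ and its principal submatrices have spectral radius below one.
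2. Expand $L_u^{-1}$ in a Neumann series, and expand each power into walks that avoid $\ell$.
3. Check monotonicity and supermodularity for each walk, and sum over walks.
4. Add the nodes of $\ell_*$ to $\ell^{(j)}$ one at a time, bound each gain by submodularity, telescope, and use monotonicity to reach (3.3).
5. Iterate (3.3).

Our proof keeps step 5 and replaces steps 1–4 by completing a square and sorting once. It never proves a diminishing-returns inequality in order to add up $k$ copies of it, because sorting $k$ numbers is no harder than sorting two. All sums are finite, and each hypothesis is used once: positive definiteness in (2.2), and the signs of the $l_{ij}$ in (A.1).

## 5 Limitations

Sorting controls the variances of nonnegative combinations of labels, which is all that Theorem 1 involves. It does not give supermodularity of individual off-diagonal covariances, as the walk expansion does. Also, the sign condition in (2.1) cannot be replaced by diagonal dominance, under which Corollary 3 can fail (Colbrook, 2026).

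## 6 Conclusion

Labeling a node forces a zero in a test vector. Sorting collects the zeros of $k$ separate queries in a single vector without lowering the total objective. This compares a greedy query directly with the optimal set, and gives the $(1-1/e)$ guarantee for both criteria.

## References

Atamtürk, A. and Gómez, A. Strong formulations for quadratic optimization with M-matrices and indicator variables. *Mathematical Programming*, 170:141–176, 2018.

Bunton, J. and Tabuada, P. Joint continuous and discrete model selection via submodularity. arXiv:2102.09029, 2021.

Colbrook, M. J. Nyström error beyond M-matrices: a minimal diagonally dominant obstruction. arXiv:2607.19282, 2026.

Das, A. and Kempe, D. Submodular meets spectral: greedy algorithms for subset selection, sparse approximation and dictionary selection. In *ICML*, 2011.

Friedland, S. and Gaubert, S. Submodular spectral functions of principal submatrices of a Hermitian matrix, extensions and applications. *Linear Algebra and its Applications*, 438(10):3872–3884, 2013.

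Fukushima, M., Oshima, Y., and Takeda, M. *Dirichlet Forms and Symmetric Markov Processes*. De Gruyter, 2nd edition, 2011.

Han, S., Gómez, A., and Pang, J.-S. On polynomial-time solvability of combinatorial Markov random fields. Preprint, 2022.

Hardy, G. H., Littlewood, J. E., and Pólya, G. *Inequalities*, Chapter X. Cambridge University Press, 2nd edition, 1952.

Jain, S., Seth, A., and Tomar, Y. Signed precision graphs and diminishing returns of Gaussian measurements. arXiv:2612.10331, 2026.

Kelner, J., Koehler, F., Meka, R., and Moitra, A. Learning some popular Gaussian graphical models without condition number bounds. arXiv:1905.01282, 2019.

Li, H., Peng, R., Shan, L., Yi, Y., and Zhang, Z. Current flow group closeness centrality for complex networks. arXiv:1802.02556, 2018.

Ma, Y. Σ-optimality for active learning on Gaussian random fields. Data Analysis Project, Machine Learning Department, Carnegie Mellon University, n.d.

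Ma, Y., Garnett, R., and Schneider, J. Σ-optimality for active learning on Gaussian random fields. In *NIPS*, 2013.

Mahalanabis, S. and Štefankovič, D. Subset selection for Gaussian Markov random fields. arXiv:1209.5991, 2012.

Nemhauser, G. L., Wolsey, L. A., and Fisher, M. L. An analysis of approximations for maximizing submodular set functions—I. *Mathematical Programming*, 14:265–294, 1978.

Topkis, D. M. Minimizing a submodular function on a lattice. *Operations Research*, 26(2):305–321, 1978.

## Appendix

## A Proofs

The rearrangement inequality says that *sorting two real vectors increasingly does not decrease their inner product.* To see this, permute the coordinates of both vectors $a,b$ together so that $a$ is sorted. Then sort $b$ by exchanging adjacent entries with $b_t>b_{t+1}$. Each exchange adds $(a_{t+1}-a_t)(b_t-b_{t+1})\ge0$ to the inner product.

*Proof of **Lemma 2**.* Inequality (3.2) is linear in $R$, so it suffices to prove it for $R_f$ with $f\ge0$. Let $X=(x_{it})$ be the $N\times k$ matrix whose $t$-th column attains the maximum (2.2) for $A_t$. The total of $Q$ over the columns is then $\sum_tR_f(A_t)$. Written by rows, this total is

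$$2\sum_i f_i\sum_t x_{it}\;-\;\sum_i l_{ii}\sum_t x_{it}^2\;+\;\sum_{i\ne j}(-l_{ij})\sum_t x_{it}x_{jt}. \tag{A.1}$$

Replace every entry of $X$ by its absolute value, and then sort every row increasingly. The first term of (A.1) does not decrease, because $f\ge0$. The second is unchanged. The third does not decrease, by $-l_{ij}\ge0$, the bound $x_{it}x_{jt}\le|x_{it}||x_{jt}|$, and the rearrangement inequality.

Every row indexed by $T$ contained a zero, which now comes first, so the first column vanishes on $T$. Every row indexed by $S$ was entirely zero, so the other $k-1$ columns vanish on $S$. By (2.2), the new total is at most $R_f(T)+(k-1)R_f(S)$. $\square$

This completes the proof of Theorem 1. The rest concerns only the corollaries.

*Proof of **Corollary 3**.* Apply Lemma 2 with $k=2$, $A_1=\ell_1\cup\{v\}$, $A_2=\ell_2$, $S=\ell_1$ and $T=\ell_2\cup\{v\}$. $\square$

*Proof of **Corollary 4**.* Let $m=|\ell_g|$ and $d_j=R(\ell^{(j)})-R(\ell_*)$. If $d_m\le0$, the claim is immediate. Otherwise $\ell_*\ne\emptyset$ and every $d_j$ is positive. Let $v$ be the node added to $\ell^{(j)}$. The second inequality in (3.3), which holds for any current set, and the choice of $v$ give

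$$d_j\le\sum_{t\in\ell_*}\Big(R(\ell^{(j)})-R(\ell^{(j)}\cup\{t\})\Big)\le c(\ell_*)\,\frac{d_j-d_{j+1}}{c_v}.$$

Hence $d_{j+1}\le(1-c_v/c(\ell_*))\,d_j\le e^{-c_v/c(\ell_*)}d_j$. Iterating gives $d_m\le e^{-c(\ell_g)/c(\ell_*)}d_0\le d_0/e$, which is (3.1). $\square$

*Proof of **Corollary 5**.* For a set $A$ not containing $i$, let

$$\kappa(A)=\min\{x^TLx:\ x_i=1,\ x=0\text{ on }A\}.$$

This quantity is positive and nondecreasing in $A$. In (2.2) with $f=e_i$, first fix $x_i=a$ and then optimize over $a$. This gives

$$\operatorname{Var}(y_i\mid y_A)=\max_{a\in\mathbb R}\big(2a-a^2\kappa(A)\big)=1/\kappa(A).$$

For $j\notin A$, Gaussian conditioning on $y_j$ multiplies this variance by $1-\operatorname{corr}(y_i,y_j\mid y_A)^2$. Therefore

$$\operatorname{corr}(y_i,y_j\mid y_A)^2=\frac{\kappa(A\cup\{j\})-\kappa(A)}{\kappa(A\cup\{j\})}. \tag{A.2}$$

Use the minimizers for $\kappa(S\cup\{j\})$ and $\kappa(S')$ as two columns, take absolute values, and sort the rows. By (A.1) with $f=0$, the total of $x^TLx$ over the columns does not increase. Row $i$ is still $(1,1)$, the first column vanishes on $S'\cup\{j\}$, and the second vanishes on $S$. Thus

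$$\kappa(S'\cup\{j\})+\kappa(S)\le\kappa(S\cup\{j\})+\kappa(S').$$

So when $A$ grows from $S$ to $S'$, the nonnegative numerator of (A.2) does not increase, while its positive denominator does not decrease. $\square$
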